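# A note on explicit designs of optimal size for Slope and Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many observations the weighted restricted eigenvalue condition $WRE(q,s,c_0)$ of [18] requires, and we show that this number can be reached without randomness. For $2<q\le\infty$ and $p$ polynomial in $s$, it is of order $\min\{p,\,s^{2-2/q}\log(2p/s)\}$, and it is attained by a sign matrix computable in deterministic polynomial time. No logarithmic factor is lost. The same matrices attain the exact order of the Kolmogorov widths $d_n(B_{q'}^p,\ell_r^p)$ for all $1\le q'<2\le r<\infty$, which derandomizes this range of the theorems of Kashin and Gluskin.

## 1. Introduction

Consider the linear model $y=X\beta^*+\xi$, where $X\in\mathbb R^{n\times p}$, $\xi\sim N(0,\sigma^2I_n)$ and $\beta^*$ is close to an $s$-sparse vector. For $\delta\in\mathbb R^p$, let $\delta_1^\sharp\ge\dots\ge\delta_p^\sharp$ be the ordered absolute values of its entries, and put

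$$\|\delta\|_\circ=\sum_{j=1}^p\delta_j^\sharp\sqrt{\log(2p/j)} .$$

The Slope estimator [3], with the weights of [2], is

$$\hat\beta\in\arg\min_{\beta\in\mathbb R^p}\ \frac1n\|y-X\beta\|_2^2+\frac{2A\sigma}{\sqrt n}\|\beta\|_\circ. \tag{1}$$

Bellec, Lecué and Tsybakov [2] proved that Slope and Lasso reach the minimax $\ell_2$ rate under restricted eigenvalue conditions. Zhou [18] obtained $\ell_q$ bounds for $2\le q\le\infty$ and approximately sparse $\beta^*$ under two extended conditions, $SRE(q,s,c_0)$ and $WRE(q,s,c_0)$. That paper verifies the conditions only for random designs. For the weighted one it uses of order $s^{2-2/q}\log^2(ep/s)$ rows, and the argument of [2, Section 8] removes one of the two logarithms. It is natural to ask what the smallest possible number of rows is, and whether a deterministic design can achieve it.

The deterministic constructions that we know do not come within a constant factor of random ones for finite $q$. Matrices of small coherence [8, 13] need at least of order $s^2$ rows. Explicit restricted isometries beyond the square-root barrier were found in [4], and the order $n^{2/3-o(1)}$ was reached in [15]. Through [18, Proposition 2], this gives at best $s^{3-3/q+o(1)}$ rows. Expander designs [7] satisfy the compatibility condition, which controls $\ell_1$ and prediction errors. The explicit almost Euclidean sections of $\ell_1^p$ in [10] lose a factor $(\log p)^{O(\log\log\log p)}$ in distortion.

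In this paper, we show that for every $q>2$ a deterministic design loses only a constant factor. We construct in polynomial time a matrix $X\in\{-1,1\}^{n\times p}$, depending only on $n$ and $p$, such that for $p\le n^K$,

$$\|\delta\|_q\le C(q,K)\,\frac{\|X\delta\|_2+\|\delta\|_\circ}{\sqrt n}\qquad\text{for all }\delta\in\mathbb R^p\text{ and }2<q\le\infty. \tag{2}$$

This gives $WRE(q,s,c_0)$ with $O(s^{2-2/q}\log(2p/s))$ rows, and we prove that no matrix does better. It also gives deterministic subspaces of optimal order for the widths $d_n(B_{q'}^p,\ell_r^p)$, with no restriction on the growth of $p$. The upper bounds of Kashin [14] and Gluskin [9] for these widths use random subspaces. As far as we know, deterministic ones were available only for $q'=1$ and in some special ranges of the parameters.

Combining expanders with Kerdock-type codes, one scale at a time, goes back to Indyk [12] and to Guruswami, Lee and Razborov [10], and we use this scheme. When $q>2$ we can afford to lose a factor $k^{o(1)}$ at scale $k$, but not any factor growing with $p$. The expanders have degree about $\log p$, which multiplies the number of rows by $\log p$. The new step is to win this factor back by attaching cubic signs to the edges. These signs are nearly independent of the inner products of the code, which are quadratic phases. The interference between columns then has a sub-Gaussian profile, and such a profile is exactly what the norm $\|\cdot\|_\circ$ controls.

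The rest of the note is arranged as follows. Section 2 prepares the ingredients, and Section 3 constructs the design. Section 4 proves the matching lower bound. Section 5 treats Kolmogorov widths, and Section 6 concludes.

## 2. Hash Families, Codes and Signs

For $k\ge1$ we write

$$\omega(k)=(2+\log_2k)^{\sqrt{2+\log_2k}} .$$

This function is increasing, exceeds $2$, and is $k^{o(1)}$. When $k$ is fixed we abbreviate it to $\omega$. The letter $C$ denotes a constant that may change from line to line, and in this section it is absolute.

We call maps $h_1,\dots,h_d$ on a common domain *$(k,\gamma)$-expanding* if

$$\sum_{t=1}^d|h_t(S)|\ge\gamma d|S|\qquad\text{whenever }|S|\le k .$$

Composing every map of a $(k,\gamma)$-expanding family with every map of a $(k,\gamma')$-expanding family gives a $(k,\gamma\gamma')$-expanding family. We use the following known result.

**Lemma 1** (Theorem 3.3 in [11]). *Let $Q$ be a power of two, and let $a,L\ge1$ and $H\ge2$ be integers. There are $Q$ maps $\mathbb F_Q^a\to\mathbb F_Q^L$ that are $(H^L,\,1-(a-1)(H-1)L/Q)$-expanding. Each value can be computed in time polynomial in $a$, $L$, $\log Q$ and $\log H$.*

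We need the number of maps to be linear in the length of the input, with all other losses depending on $k$ only. This follows by composition, ending if necessary with an exhaustive search as in [5].

**Lemma 2.** *Let $m\ge1$ and $k=2^\kappa$ with an integer $0\le\kappa\le m$. In time $2^{O(m)}$ one can construct $(k,1/8)$-expanding maps $h_1,\dots,h_d:\mathbb F_2^m\to\mathbb F_2^v$ such that, with $g=2^v$,*

$$m\le d\le\omega^Cm,\qquad g\le\omega^Ck .$$

**Proof.** If $\kappa=0$, take $m$ constant maps. Assume $\kappa\ge1$.

Let $Q_1$ be the least power of two with $Q_1\log_2Q_1\ge2m\kappa$, so that $Q_1\log_2Q_1\le8m\kappa$. Apply Lemma 1 with $H=2$, $L=\kappa$ and $a=\lceil m/\log_2Q_1\rceil$. Since $(a-1)\kappa\le Q_1/2$, we get $Q_1$ maps from $m$ bits to $m_1=\kappa\log_2Q_1$ bits that are $(k,1/2)$-expanding, and

$$Q_1m_1\le8\kappa^2m,\qquad m_1\le\kappa\log_2(8\kappa m).$$

The same step with $m_1$ in place of $m$ gives $Q_2$ maps from $m_1$ bits to $m_2$ bits, with

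$$Q_1Q_2m_2\le64\kappa^4m,\qquad m_2\le\kappa\log_2(8\kappa m_1).$$

It remains to find a $(k,1/2)$-expanding family on $m_2$ bits with at most $\omega^Cm_2$ maps and a range of size at most $\omega^Ck$. We consider two cases.

(i) Case $k\ge\log_2m$. Then $m_1\le Ck^2$ and $m_2\le C\kappa^2$. Apply Lemma 1 with $L=\lceil\sqrt\kappa\rceil$, $H=2^L$, $a=m_2$, and $Q$ the least power of two that is at least $2m_2HL$. We have $H^L\ge k$ and $Q\le4m_2HL\le\omega^C$. The range has size $Q^L\le(4m_2L)^L2^{L^2}\le\omega^Ck$.

(ii) Case $k<\log_2m$. Then $m_2=O((\log\log m)^2)$. Take $D=m_2+2$ independent uniformly random maps into a set of size $16k$. Fix $S$ with $|S|=i\le k$ and reveal the $Di$ values one at a time. Each repeats an earlier value of the same map with conditional probability at most $1/16$. Hence more than half of them are repeats with probability at most $2^{Di}16^{-Di/2}=2^{-Di}$. Since $\sum_{i\ge1}2^{m_2i}2^{-Di}<1$, a suitable family exists. As $2^{m_2}=m^{o(1)}$, we can examine all families and all sets $S$ in time $2^{O(m)}$.

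We compose the three families. If this gives fewer than $m$ maps, we repeat the whole list until it has between $m$ and $2m$ members. ∎

Next, fix integers $w\ge5$ and $u,m\ge3w$. Let $\mathcal Q$ be the convex hull of the functions $b\mapsto(-1)^{P(b)}$ on $\mathbb F_2^{3w}$, where $P$ ranges over the polynomials of degree at most two. The set $\mathcal Q$ is symmetric, its members are bounded by $1$, and it is closed under translations and pointwise products.

Our inner code is the classical code of quadratic forms [16, Chapter 15]. Let $R=\lceil m/u\rceil$. Fix injective $\mathbb F_2$-linear maps $b\mapsto\bar b$ from $\mathbb F_2^{3w}$ to $\mathbb F_{2^u}$, and $c\mapsto(\bar c_1,\dots,\bar c_R)$ from $\mathbb F_2^{m-3w}$ to $\mathbb F_{2^u}^R$. With $\operatorname{Tr}$ denoting the trace to $\mathbb F_2$, put

$$\phi_{(b,c)}(x)=(-1)^{\operatorname{Tr}\left(\bar bx+\sum_{l=1}^R\bar c_lx^{2^l+1}\right)},\qquad \psi(b,c)=2^{-u}\sum_{x\in\mathbb F_{2^u}}\phi_{(b,c)}(x).$$

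Note that $\phi_i\phi_j=\phi_{i+j}$.

**Lemma 3.** *Let $\mu=2^{R-u/2}$. Then $\psi(b,0)=\mathbf 1\{b=0\}$, and $\psi(\cdot,c)\in\mu\mathcal Q$ for every $c\ne0$.*

**Proof.** The first claim is the orthogonality of characters. For $c\ne0$, the quadratic form $P(x)=\operatorname{Tr}\sum_l\bar c_lx^{2^l+1}$ has the bilinear form

$$(x,x')\mapsto\operatorname{Tr}\Big(x'\sum_{l}\big(\bar c_lx^{2^l}+(\bar c_lx)^{2^{-l}}\big)\Big).$$

Every element of its radical is therefore a root of

$$\sum_l\big(\bar c_l^{\,2^R}x^{2^{R+l}}+\bar c_l^{\,2^{R-l}}x^{2^{R-l}}\big).$$

This polynomial is nonzero and has degree at most $2^{2R}$. So the bilinear form has rank $2\rho\ge u-2R$.

By Dickson's theorem [16, Chapter 15], there are linear coordinates in which $P(x)$ is $x_1x_2+\dots+x_{2\rho-1}x_{2\rho}$ plus a linear form. Thus

$$P(x)+\operatorname{Tr}(\bar bx)=\sum_{i\le\rho}x_{2i-1}x_{2i}+\sum_{i\le u}a_i(b)x_i$$

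for some affine functions $a_i$. Averaging over $x$ gives

$$\psi(b,c)=2^{-\rho}(-1)^{\sum_{i\le\rho}a_{2i-1}(b)a_{2i}(b)}\prod_{i>2\rho}\frac{1+(-1)^{a_i(b)}}2 .$$

Each factor after $2^{-\rho}$ belongs to $\mathcal Q$, and $2^{-\rho}\le\mu$. ∎

Finally, identify $b\in\mathbb F_2^{3w}$ linearly with $(b_1,b_2,b_3)\in\mathbb F_{2^w}^3$. Let $T=\lfloor(w-1)/4\rfloor$, and choose $\gamma_1,\dots,\gamma_T\in\mathbb F_{2^w}$ linearly independent over $\mathbb F_2$. We define the signs

$$\chi_\tau(b)=(-1)^{\operatorname{Tr}(\gamma_\tau b_1b_2b_3)},\qquad\tau=1,\dots,T.$$

The next lemma says that they behave like independent random signs, even when multiplied by arbitrary members of $\mathcal Q$. The first half of its proof is the Cauchy–Schwarz argument of [1].

**Lemma 4.** *Let $F_1,\dots,F_T\in\mathcal Q$ and let $b$ be uniform on $\mathbb F_2^{3w}$. Then for every $x\ge0$,*

$$\mathbb P\Big(\Big|\sum_{\tau=1}^T\chi_\tau(b)F_\tau(b)\Big|>x\sqrt T\Big)\le4e^{-x^2/2}.$$

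**Proof.** Let $\gamma\ne0$ and $f(b)=\operatorname{Tr}(\gamma b_1b_2b_3)+P(b)$ with $\deg P\le2$. Jensen's inequality in $b_3$ and two applications of Cauchy–Schwarz give

$$|\mathbb E(-1)^f|^4\le\mathbb E\,(-1)^{f(b_1,b_2,b_3)+f(b_1',b_2,b_3)+f(b_1,b_2',b_3)+f(b_1',b_2',b_3)},$$

where the five variables are independent and uniform. The exponent equals $\operatorname{Tr}(\gamma(b_1+b_1')(b_2+b_2')b_3)$ plus a term that does not depend on $b_3$. The average over $b_3$ vanishes unless $b_1=b_1'$ or $b_2=b_2'$. Hence $|\mathbb E(-1)^f|\le2^{-(w-1)/4}\le2^{-T}$.

For a nonempty $I\subseteq\{1,\dots,T\}$ we have $\sum_{\tau\in I}\gamma_\tau\ne0$ and $\prod_{\tau\in I}F_\tau\in\mathcal Q$. It follows that

$$\Big|\mathbb E\prod_{\tau\in I}\chi_\tau F_\tau\Big|\le2^{-T}.$$

For $\lambda\ge0$ and $|z|\le1$, convexity gives $e^{\lambda z}\le\cosh\lambda+z\sinh\lambda$. Expanding the product, we obtain

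$$\mathbb E\,e^{\lambda\sum_\tau\chi_\tau F_\tau}\le\mathbb E\prod_\tau(\cosh\lambda+\chi_\tau F_\tau\sinh\lambda)\le\cosh^T\lambda+2^{-T}e^{\lambda T}\le2\cosh^T\lambda\le2e^{T\lambda^2/2}.$$

We apply Markov's inequality with $\lambda=x/\sqrt T$, and then do the same with $-F_\tau$ in place of $F_\tau$. ∎

## 3. Explicit Design

The design is a stack of layers. We first describe one layer, with $p=2^m$ columns indexed by $\mathbb F_2^m$.

Fix $k$ and the maps $h_1,\dots,h_d$ of Lemma 2, integers $w,u$ as in Section 2, and a set $B$ of $3w$ of the $m$ coordinates. Write a column index as $j=(b,c)$, where $b$ is its part in $B$ and $c$ is the rest. We apply $h_t$ to $c$ by filling the coordinates in $B$ with zeros. Let $\tau(t)\in\{1,\dots,T\}$ be congruent to $t$ modulo $T$. Since $d\ge m\ge T$, each value of $\tau$ is taken at most $2d/T$ times.

The layer $Y$ has $N=dg2^u$ rows, indexed by $(t,a,x)\in\{1,\dots,d\}\times\mathbb F_2^v\times\mathbb F_{2^u}$. Its entries are

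$$Y_{(t,a,x),(b,c)}=(-1)^{\langle a,h_t(c)\rangle}\,\chi_{\tau(t)}(b)\,\phi_{(b,c)}(x).$$

The hash values do not depend on $b$, and the signs depend only on $b$.

**Proposition 1.** *Let $S$ be a nonempty set of at most $k$ column indices whose parts $c$ are pairwise distinct. Then for every $\delta\in\mathbb R^p$,*

$$\min_{i\in S}|\delta_i|\le\sqrt{\frac8{|S|N}}\;\|Y\delta\|_2+\frac{32\cdot2^R}{|S|}\sqrt{\frac{dg}{TN}}\;\|\delta\|_\circ .$$

**Proof.** Let $Y_{t,j}\in\{-1,1\}^{g2^u}$ be the part of column $j$ with first row index $t$. For $i=(b',c')$ and $j=(b,c)$,

$$\frac{\langle Y_{t,i},Y_{t,j}\rangle}{g2^u}=\mathbf 1\{h_t(c')=h_t(c)\}\,\chi_{\tau(t)}(b')\,\chi_{\tau(t)}(b)\,\psi(b+b',c+c'). \tag{3}$$

For each $t$, choose $S_t\subseteq S$ containing exactly one index for each value that $h_t$ takes on the parts $c$ of $S$. By Lemma 2,

$$M:=\sum_t|S_t|\ge d|S|/8 .$$

Choose $\varepsilon_i\in\{-1,1\}$ with $\varepsilon_i\delta_i=|\delta_i|$, and put $z_t=\sum_{i\in S_t}\varepsilon_iY_{t,i}$. By (3), the terms of this sum are orthogonal. So $z=(z_1,\dots,z_d)\in\mathbb R^N$ satisfies $\|z\|_2^2=Mg2^u$.

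Given $t$ and $c$, at most one index $i=(b',c')\in S_t$ satisfies $h_t(c')=h_t(c)$. If there is one and $c'\ne c$, set

$$f_{t,c}(b)=\varepsilon_i\,\chi_{\tau(t)}(b')\,\psi(b+b',c+c').$$

Otherwise set $f_{t,c}=0$. By Lemma 3, $f_{t,c}\in\mu\mathcal Q$. By (3) and the formula for $\psi(\cdot,0)$, every $j=(b,c)$ satisfies

$$\frac{\langle z_t,Y_{t,j}\rangle}{g2^u}=\varepsilon_j\mathbf 1\{j\in S_t\}+\chi_{\tau(t)}(b)f_{t,c}(b).$$

We multiply by $\delta_j$ and sum over $j$ and $t$ to get

$$\frac{\langle z,Y\delta\rangle}{g2^u}=\sum_t\sum_{i\in S_t}|\delta_i|+d\langle\zeta,\delta\rangle,\qquad\text{where }\ \zeta_{(b,c)}=\frac1d\sum_t\chi_{\tau(t)}(b)f_{t,c}(b). \tag{4}$$

We now bound the ordered entries of $\zeta$. The function

$$F_{\tau,c}=\frac{T}{2\mu d}\sum_{t:\,\tau(t)=\tau}f_{t,c}$$

belongs to $\mathcal Q$, because $\mathcal Q$ is convex and contains $0$. Moreover,

$$\zeta_{(b,c)}=\frac{2\mu}T\sum_\tau\chi_\tau(b)F_{\tau,c}(b).$$

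Applying Lemma 4 for each fixed $c$, we see that at most $4pe^{-x^2/2}$ entries of $\zeta$ exceed $2\mu x/\sqrt T$ in absolute value. Therefore

$$\zeta_j^\sharp\le\frac{2\mu}{\sqrt T}\sqrt{2\log(4p/j)}\le\frac{4\mu}{\sqrt T}\sqrt{\log(2p/j)}\qquad(1\le j\le p).$$

The rearrangement inequality gives $|\langle\zeta,\delta\rangle|\le4\mu\|\delta\|_\circ/\sqrt T$. Hence (4) yields

$$M\min_{i\in S}|\delta_i|\le\sqrt{\frac M{g2^u}}\,\|Y\delta\|_2+\frac{4d\mu}{\sqrt T}\|\delta\|_\circ .$$

We divide by $M$, and use $M\ge d|S|/8$ and $\mu=2^R\sqrt{dg/N}$. ∎

We can now state the main result.

**Theorem 1.** *There is a deterministic algorithm that, given integers $2\le n\le p$, outputs a matrix $X=X_{n,p}\in\{-1,1\}^{n\times p}$ in time polynomial in $p$, with the following property. If $K\ge1$ and $p\le n^K$, then for all $\delta\in\mathbb R^p$ and all $1\le k\le p$,*

$$\delta_k^\sharp\le\frac{\omega(k)^{C}}{\sqrt k}\cdot\frac{\|X\delta\|_2+\|\delta\|_\circ}{\sqrt n}, \tag{5}$$

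*where $C$ depends only on $K$. In particular, (2) holds.*

**Proof.** In this proof, constants depend only on $K$. Let $m=\lceil\log_2p\rceil$, so that $m\le2K\log_2n$. We build a matrix with $2^m$ columns and keep $p$ of them. Extending $\delta$ by zeros to $2^m$ coordinates multiplies $\|\delta\|_\circ$ by at most $\sqrt2$, so it suffices to prove (5) for the full matrix.

For each $\kappa=0,\dots,m$, put $k=2^\kappa$, take $d$ and $g$ from Lemma 2, and set

$$J=\lceil\sqrt{\kappa+1}\,\rceil,\qquad n_\kappa=\frac n{2J(\kappa+1)^2},\qquad w=\Big\lfloor\frac{\log_2n}{6J}\Big\rfloor .$$

Let $u$ be the largest integer, possibly negative, with $dg2^u\le n_\kappa$. We call $\kappa$ *active* if $w\ge5$ and $u\ge3w$.

For an active $\kappa$, we choose $J$ disjoint sets $B_1,\dots,B_J$ of $3w$ coordinates each, which is possible since $3wJ\le m$. We build one layer for each of these sets. All the layers together have at most $\sum_\kappa Jn_\kappa<n$ rows. We stack them and add rows of ones until there are $n$ rows. The running time is $2^{O(m)}$.

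Since $\delta_k^\sharp$ is nonincreasing and $\omega$ is increasing, it is enough to prove (5) for $k=2^\kappa$. We will use $2^J\le\omega^2$, and we consider two cases.

(i) Case $\kappa$ is active. Let $S_0$ index the $k$ largest entries of $\delta$ in absolute value, and let $\pi_l$ delete the coordinates in $B_l$. Each coordinate survives in at least $J-1$ of these projections. Shearer's inequality [6] thus gives

$$\prod_{l=1}^J|\pi_l(S_0)|\ge k^{J-1}.$$

So for some $l$ there is a set $S\subseteq S_0$ on which $\pi_l$ is injective and

$$|S|\ge k^{1-1/J}\ge k\,2^{-\sqrt\kappa}\ge k/\omega .$$

We apply Proposition 1 to this set and to the layer $Y$ built from $B_l$.

Since $w\ge5$, we have $w\ge(\log_2n)/(12J)$ and $T\ge w/8$. Hence $m\le24KJw$, which gives $R\le8KJ+1$ and $m/T\le192KJ$. Together with Lemma 2 and the choice of $u$, this shows that

$$2^R\le\omega^C,\qquad \frac{dg}T\le\omega^Ck,\qquad N>\frac{n_\kappa}2\ge\frac n{\omega^C}.$$

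As $\delta_k^\sharp\le\min_{i\in S}|\delta_i|$ and $\|Y\delta\|_2\le\|X\delta\|_2$, Proposition 1 yields (5).

(ii) Case $\kappa$ is not active. We claim that $n\le\omega^Ck$. If $w<5$, then $n<2^{30J}\le\omega^{60}$. Otherwise $u<3w$, so $n_\kappa<dg2^{3w}$, and therefore

$$n\le\omega^Ck\,n^{1/(2J)}\log_2n. \tag{6}$$

Since $J\ge1$, inequality (6) first gives $\sqrt n/\log_2n\le\omega^Ck$, and thus $\log_2n\le C(\kappa+1)$. It follows that $n^{1/(2J)}\log_2n\le\omega^C$. Substituting this into (6) proves the claim. Consequently,

$$\delta_k^\sharp\le\frac{\|\delta\|_1}k\le\frac{2\|\delta\|_\circ}k\le\frac{\omega^C}{\sqrt{kn}}\|\delta\|_\circ .$$

This proves (5). Since $\omega(k)=k^{o(1)}$, the sequence $(\omega(k)^C/\sqrt k)_{k\ge1}$ belongs to $\ell_q$ for every $q>2$, which gives (2). ∎

We now recall the conditions of [18]. Let $q'$ be the exponent conjugate to $q\in[2,\infty]$, and put

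$$W_q(s)=\Big(\sum_{j=1}^s\big(\log(2p/j)\big)^{q'/2}\Big)^{1/q'}.$$

Because $q'\le2$ and $\sum_{j\le s}\log(2p/j)\le s\log(2ep/s)$, we have

$$s^{1-1/q}\sqrt{\log(2p/s)}\le W_q(s)\le s^{1-1/q}\sqrt{\log(2ep/s)}. \tag{7}$$

**Definition 1** ([18]). Let $c_0>0$ and $1\le s\le p$, and suppose that the columns of $X$ have Euclidean norm at most $\sqrt n$. Let $\nu_q(s,c_0)$ and $\theta_q(s,c_0)$ be the minima of $\|X\delta\|_2/(\sqrt n\|\delta\|_q)$ over the nonzero vectors of the cones

$$\{\delta:\|\delta\|_\circ\le(1+c_0)W_q(s)\|\delta\|_q\}\quad\text{and}\quad\{\delta:\|\delta\|_1\le(1+c_0)s^{1-1/q}\|\delta\|_q\},$$

respectively. The condition $WRE(q,s,c_0)$ means $\nu_q(s,c_0)>0$, and $SRE(q,s,c_0)$ means $\theta_q(s,c_0)>0$.

**Corollary 1.** *Let $2<q\le\infty$ and $2\le n\le p\le n^K$, and let $C_0=C(q,K)\ge1$ be the constant in (2). If*

$$n\ge4C_0^2(2+c_0)^2s^{2-2/q}\log(2ep/s), \tag{8}$$

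*then $X_{n,p}$ satisfies $\nu_q(s,c_0)\ge1/(2C_0)$ and $\theta_q(s,c_0)\ge1/(2C_0)$.*

**Proof.** The columns have norm exactly $\sqrt n$. By Hölder's inequality and (7), every $\delta$ satisfies

$$\|\delta\|_\circ\le W_q(s)\|\delta\|_q+\sqrt{\log(2p/s)}\,\|\delta\|_1\le W_q(s)\big(\|\delta\|_q+s^{1/q-1}\|\delta\|_1\big).$$

So on either cone, $\|\delta\|_\circ\le(2+c_0)W_q(s)\|\delta\|_q$. By (7) and (8), this is at most $\sqrt n\|\delta\|_q/(2C_0)$. Inserting this bound into (2) gives $\|\delta\|_q\le2C_0\|X\delta\|_2/\sqrt n$. ∎

The oracle inequalities of [18] for both Lasso and Slope therefore apply to a deterministic design. For example, take $c_0=7$ in (8) and $A>2(4+\sqrt2)$ in (1). By [18, Corollary 3], for every $\beta^*$, with probability at least $1-\frac12(s/(2p))^s$,

$$\|\hat\beta-\beta^*\|_q\le17C_0^2A\sigma s^{1-1/q}\sqrt{\frac{\log(2ep/s)}n}+\frac1{W_q(s)}\min_{\|\beta\|_0\le s}\|\beta^*-\beta\|_\circ .$$

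## 4. Matching Lower Bounds

We now show that the number of rows in Corollary 1 cannot be reduced for the weighted condition, by any matrix. The proof is the trace argument behind the Welch bound [17].

**Lemma 5.** *Let $L\subset\mathbb R^p$ be a subspace of dimension at most $n\le p/2$. There are an index $i$ and a vector $\delta\in L^\perp$ such that $\delta_i\ge1/2$, $\|\delta-e_i\|_2\le\sqrt{n/p}$ and*

$$\|\delta\|_\circ\le\big(\sqrt{\log(2p)}+2\sqrt n\big)\,\delta_i .$$

**Proof.** Let $P$ be the orthogonal projection onto $L$. Its trace is at most $n$, so $P_{ii}\le n/p$ for some $i$. Put $\delta=e_i-Pe_i$. Then

$$\delta_i=1-P_{ii}\ge1/2,\qquad\|\delta-e_i\|_2^2=P_{ii},\qquad\|\delta-\delta_ie_i\|_2^2=P_{ii}\delta_i .$$

Since $\sum_{j\le p}\log(2p/j)\le2p$, the Cauchy–Schwarz inequality gives

$$\|\delta-\delta_ie_i\|_\circ\le\sqrt{2n\delta_i}\le2\sqrt n\,\delta_i .$$

We add $\|\delta_ie_i\|_\circ=\sqrt{\log(2p)}\,\delta_i$ to finish. ∎

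In particular, the factor $1/\sqrt n$ in front of $\|\delta\|_\circ$ in (2) is optimal whenever $\log(2p)\le n\le p/2$.

**Theorem 2.** *Let $2\le q\le\infty$, $c_0>0$ and $1\le s\le p$. Every matrix $X\in\mathbb R^{n\times p}$ that satisfies $WRE(q,s,c_0)$ has*

$$n>\min\Big\{\frac p2,\ \frac{c_0^2}4\,s^{2-2/q}\log(2p/s)\Big\}.$$

*Moreover, fix $q>2$, $c_0>0$ and $K\ge1$. For $2\le s\le p\le s^K$, the least number of rows of a matrix satisfying $WRE(q,s,c_0)$ is of order*

$$\min\{p,\ s^{2-2/q}\log(2p/s)\}.$$

*This order is attained by a sign matrix computable in deterministic polynomial time, with $\nu_q(s,c_0)$ bounded below by a positive constant.*

**Proof.** Suppose that the first inequality fails. Then $n\le p/2$, and $2\sqrt n\le c_0W_q(s)$ by (7). Apply Lemma 5 to the row space of $X$. Since $\sqrt{\log(2p)}\le W_q(s)$ and $\delta_i\le\|\delta\|_q$, we obtain a nonzero $\delta$ with

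$$X\delta=0,\qquad\|\delta\|_\circ\le(1+c_0)W_q(s)\|\delta\|_q .$$

Hence $\nu_q(s,c_0)=0$, a contradiction.

For the second part, let $n$ be the least integer satisfying (8). Then $n\ge s$, so $p\le n^K$. If $n\le p$, we use $X_{n,p}$ and Corollary 1. Otherwise we use $p$ columns of a Sylvester–Hadamard matrix of order less than $2p$, for which $\nu_q(s,c_0)\ge1$. Since $\log(2ep/s)\le3\log(2p/s)$, the number of rows has the stated order in both cases. ∎

## 5. Kolmogorov Widths

Let $B_{q'}^p$ be the unit ball of $\ell_{q'}^p$. For a subspace $L\subset\mathbb R^p$, put

$$E(L)=\sup_{x\in B_{q'}^p}\ \inf_{z\in L}\|x-z\|_r .$$

The Kolmogorov width $d_n(B_{q'}^p,\ell_r^p)$ is the infimum of $E(L)$ over all subspaces of dimension at most $n$. For $1\le q'<2\le r<\infty$ and $n\le p/2$, its order is $\min\{1,p^{1/r}n^{-1/2}\}$ by [9]. The next theorem shows that a single deterministic subspace attains this order for all such $q'$ and $r$.

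**Theorem 3.** *Let $2\le n\le p/2$, and let $L$ be the row space of $X_{n,p}$. For all $1\le q'<2\le r<\infty$,*

$$E(L)\le C_1\min\{1,\ p^{1/r}n^{-1/2}\}\le4C_1\,d_n(B_{q'}^p,\ell_r^p),$$

*where $C_1$ depends only on $q'$ and $r$.*

**Proof.** Let $q$ and $r'$ be conjugate to $q'$ and $r$. By the Hahn–Banach theorem, every proper subspace $L'$ satisfies

$$E(L')=\sup_{0\ne\delta\in L'^\perp}\frac{\|\delta\|_q}{\|\delta\|_{r'}}. \tag{9}$$

As $r'\le2<q$, we have $E(L)\le1$. This proves the first inequality when $p>n^{r/2}$.

If $p\le n^{r/2}$, we use (2) with $K=r/2$. Since

$$\sum_{j=1}^p\big(\log(2p/j)\big)^{r/2}\le\int_0^{2p}\big(\log(2p/x)\big)^{r/2}dx=2p\,\Gamma(1+r/2),$$

Hölder's inequality shows that every $\delta\in L^\perp=\ker X_{n,p}$ satisfies

$$\|\delta\|_q\le\frac{C(q,r/2)}{\sqrt n}\|\delta\|_\circ\le C(q,r/2)\big(2\Gamma(1+r/2)\big)^{1/r}\,\frac{p^{1/r}}{\sqrt n}\,\|\delta\|_{r'} .$$

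The first inequality now follows from (9).

For the second, let $L'$ be any subspace of dimension at most $n$. The vector of Lemma 5 satisfies $\|\delta\|_q\ge1/2$ and

$$\|\delta\|_{r'}\le1+p^{1/r'-1/2}\sqrt{n/p}=1+p^{-1/r}\sqrt n .$$

By (9), $E(L')\ge\frac14\min\{1,p^{1/r}n^{-1/2}\}$. ∎

## 6. Conclusion

In this paper, we have found the optimal sample size for the condition $WRE(q,s,c_0)$ when $q>2$ and $p$ is polynomial in $s$, and we have attained it with a deterministic sign matrix. The same matrix attains the order of the Kolmogorov widths in the whole range $1\le q'<2\le r<\infty$.

The optimality in Theorem 2 concerns the weighted condition, and we do not claim it for $SRE(q,s,c_0)$. Our constants are large, and they diverge as $q\downarrow2$ or $K\to\infty$. Deterministic designs of exactly optimal size for $q=2$, or for $p$ superpolynomial in $n$, are left for future work.
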